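# Globally Convergent Robust Multidimensional Scaling up to the Breakdown Point

Claude

*Autonomous unpublished manuscript*

**Abstract**—Robust multidimensional scaling (RMDS), introduced by Forero and Giannakis, fits an embedding and a sparse outlier matrix by minimizing a nonconvex regularized stress. Its existing analysis does not relate the output to the true configuration. This work shows that extra embedding dimensions make RMDS globally correct. Outliers occur at random pairs with any probability $\eta<1/2$, and an adversary sets their values. In a dimension independent of the number $N$ of objects, every local minimum of the cost reproduces the true distances to any prescribed average accuracy. This takes $O(N)$ measurements, and no assumption on the configuration beyond a bound on its diameter. In dimension $N-1$, the original iteration converges to an equally accurate point from every affinely independent start. Finally, let the points be random in fixed dimension, and let each pair be measured with probability $a\log N/N$. Combined with hard outlier rejection, RMDS then recovers all points to any accuracy in nearly linear time if $a(\sqrt{1-\eta}-\sqrt\eta)^2>1$. Below this threshold, exact recovery is impossible.

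**Index Terms**—Breakdown point, exact recovery, global convergence, multidimensional scaling, robustness.

## I. INTRODUCTION

Multidimensional scaling (MDS) represents $N$ objects by points whose distances match measured dissimilarities, with uses ranging from psychometrics to sensor localization [2]. Least-squares fits are easily ruined by outliers, which has motivated several robust criteria [1], [3], [4]. The RMDS algorithm of [1] attaches an outlier variable to each dissimilarity, penalizes these variables in $\ell_1$-norm, and alternates two closed-form updates. Its analysis is local. It leaves open whether the limit resembles the true configuration, how many outliers can be tolerated, and how many dissimilarities are needed.

Recovery guarantees exist for other methods. With complete data, alternating projections correct a small fraction of outliers per object, below $1/1624$ in the analysis of [5]. Robust matrix completion applies to squared distances. It requires incoherence and $N\,\mathrm{polylog}\,N$ entries, together with either few outliers [6] or outlier signs that are not adapted to the outlier locations [7]. For complete data in fixed dimension, the least number of outliers can be approximated arbitrarily well [8], [9]. Without outliers, $O(N\log N)$ random distances determine a well-spread configuration [10], and the sharp threshold is known on the line [11].

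Raising the embedding dimension is an established remedy for local minima [12], [13]. For the squared stress with complete and exact data, one extra dimension suffices, as conjectured in [14] and proved in [15]. These costs are convex in the Gram matrix, whereas the RMDS cost is not. In the presence of outliers, benign landscapes are known for robust principal component analysis with few corruptions [16], and for its nonnegative rank-one version [17].

The idea pursued here is to replace convexity by a comparison with the true configuration alone. After the model is set up in Section II, Section III shows that local minima and limits of RMDS satisfy a certain scalar inequality. In that inequality an outlier can cancel, up to a small error, no more than one correct measurement contributes. Section IV turns the resulting approximate solution into an exact one, and Section V concludes.

The main contributions are: (i) a landscape theorem for the RMDS cost, valid up to the breakdown point for arbitrary configurations and $O(N)$ measurements; (ii) global convergence of the original iteration; and (iii) the sharp sampling threshold for exact robust MDS, attained in nearly linear time.

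*Notation:* Configurations are matrices $X=[x_1,\dots,x_N]$. For a pair $e=(n,m)$, the vector $b_e\in\mathbb R^N$ has $+1$ at entry $n$, $-1$ at entry $m$, and zeros elsewhere, so that $d_e(X):=\|Xb_e\|=\|x_n-x_m\|$. The norm $\|\cdot\|$ is Euclidean or spectral, while $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms. Rigid motions include reflections. The positive constants $c,C$ may change from line to line, and "w.h.p." means with probability tending to one as $N\to\infty$.

## II. BACKGROUND AND PROBLEM FORMULATION

### A. Dissimilarity model

Let $X^*\in\mathbb R^{p\times N}$ have diameter at most one, and write $d_e^*:=d_e(X^*)$. Pair $e$ is measured with probability $q_e$. The measured pairs form the set $E$, whose expected size is $M:=\sum_eq_e$. Taking $q_e\in\{0,1\}$ gives any fixed measurement graph.

A measured pair may carry a *long* flag and a *short* flag. Each flag is raised with probability at most $(1-\kappa)/2$, where $\kappa\in(0,1]$. Different pairs are independent, but the two flags of one pair need not be. An adversary who sees $X^*$, $E$, and all flags chooses dissimilarities $\delta_e\ge0$, subject only to

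$$
\begin{aligned}
\delta_e&\le d_e^*+\sigma &&\text{unless $e$ is flagged long,}\\
\delta_e&\ge d_e^*-\sigma &&\text{unless $e$ is flagged short,}
\end{aligned}\tag{1}
$$

where $\sigma\ge0$ bounds the nominal noise. Let $\xi_e^+$ equal $0$ if $e\notin E$, $-1$ if $e$ is flagged long, and $+1$ otherwise. Define $\xi_e^-$ likewise for the short flag. Then $\mathbb E\,\xi_e^\pm\ge\kappa q_e$.

If both flags are raised together with probability $\eta<1/2$, a fraction $\eta$ of the data is arbitrary, and $\kappa=1-2\eta$. No method tolerates $\eta=1/2$, because the adversary can report the distances of a second configuration on the flagged pairs. If the two flags exclude each other, (1) allows a fraction $1-\kappa$ of outliers.

### B. RMDS as a multiplicative iteration

The cost of [1] is $\sum_{e\in E}\{(\delta_e-d_e(X)-o_e)^2+\lambda|o_e|\}$. Put $h:=\lambda/2$. Minimizing over the outlier variables $o_e$ leaves twice the Huber stress

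$$
F(X):=\sum_{e\in E}\rho(d_e(X)-\delta_e),\qquad X\in\mathbb R^{k\times N},
$$

where $\rho(0)=0$ and $\rho'(r)=\psi(r):=\max\{-h,\min\{r,h\}\}$. The working dimension $k$ may differ from $p$. Define

$$
\psi_e:=\psi(d_e(X)-\delta_e),\qquad \omega_e:=\frac{\psi_e}{d_e(X)},\qquad \Omega(X):=\sum_{e\in E}\omega_eb_eb_e^\top,
$$

with $\omega_e:=-1$ when $d_e(X)=0$. Let $D_{\max}$ be the largest degree of the measurement graph, and set $\theta:=\min\{N,2D_{\max}\}$. The Laplacian $L:=\sum_{e\in E}b_eb_e^\top$ satisfies $L\preceq\theta I$. The RMDS update is

$$
X^{(t+1)}=X^{(t)}\big(I-\theta^{-1}\Omega(X^{(t)})\big).\tag{2}
$$

For complete data, (2) coincides with [1, Algorithm 1] up to centering, since the matrix $L_1$ used there equals $L-\Omega$. For incomplete data, it is the same majorization step with $L$ bounded by $\theta I$.

To see that (2) decreases $F$, observe that

$$
\rho(\|z\|-\delta_e)=\min_v\ \tfrac12\|z-v\|^2+h\big|\|v\|-\delta_e\big|.\tag{3}
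$$

At $z=Xb_e\ne0$ the minimizer is $v=(1-\omega_e)z$. Holding $v$ fixed shows that replacing $z$ by $z+w$ adds at most $\omega_ez^\top w+\|w\|^2/2$. The same bound holds at $z=0$, by averaging over two opposite minimizers. Summing over $E$ yields

$$
F(X^{(t+1)})\le F(X^{(t)})-\tfrac\theta2\|X^{(t+1)}-X^{(t)}\|_F^2.\tag{4}
$$

## III. GLOBAL GUARANTEES VIA LIFTING

Throughout this section $0<h\le1/2$ and $\sigma\le h$, and the dissimilarities are first clipped to $[h,1]$. The clipped data satisfy (1) with $h$ in place of $\sigma$.

### A. A certificate satisfied by local minima

Put $\tilde\omega_e:=\max\{\omega_e,-1\}$. Call $X$ *certified* if every configuration $Y$ of diameter at most one, in any dimension, satisfies

$$
\sum_{e\in E}\big[\psi_e\,d_e(X)-\tilde\omega_e\,d_e^2(Y)\big]\le h^2|E|.\tag{5}
$$

Since $\tilde\omega_e\ge\omega_e$, the left side is at most $\operatorname{Tr}(X\Omega X^\top)-\operatorname{Tr}(Y\Omega Y^\top)$. Hence $X$ is certified whenever $X\Omega=0$ and $\Omega\succeq-h^2L$.

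Let $X$ be a local minimum, let $W\in\mathbb R^{k\times N}$, and put $w:=Wb_e$. Consider the $e$-th term of $F(X+tW)+F(X-tW)-2F(X)$ as $t\downarrow0$, using $\rho(r+s)\le\rho(r)+\psi(r)s+s^2/2$. If $d_e(X)>0$ and $u:=Xb_e/d_e(X)$, this term is at most

$$
t^2\big[(u^\top w)^2+\omega_e\big(\|w\|^2-(u^\top w)^2\big)\big]+O(t^3).\tag{6}
$$

If $d_e(X)=0$, it is at most $-2ht\|w\|+t^2\|w\|^2$. Local minimality thus excludes coincident measured pairs, as for the raw stress [18]. So $F$ is differentiable at $X$, and $X\Omega=0$.

Now let $W$ have a single nonzero row $y^\top$, and sum (6) over the $k$ positions of that row, an averaging device taken from [19]. This gives $\sum_{e\in E}[1+(k-1)\omega_e](y^\top b_e)^2\ge0$ for all $y$, that is, $\Omega\succeq-L/(k-1)$. The following has been shown.

**Lemma 1.** *If $k\ge1+h^{-2}$, every local minimum of $F$ is certified.*

### B. Certified configurations are accurate

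Let $\bar d_e$ be $d_e(X)$ clipped to $[h,2]$, and define

$$
\phi_e(X):=h\,\big(\bar d_e^{\,2}-d_e^{*2}\big)/\bar d_e,
$$

with positive and negative parts $\phi_e^\pm\ge0$. Note that $|\phi_e|\le1$, and that $\phi_e$ does not involve the data. The next lemma therefore removes the adversary from the analysis.

**Lemma 2.** *For every $X$ and every $e\in E$,*

$$
\psi_e\,d_e(X)-\tilde\omega_e\,d_e^{*2}\ \ge\ \xi_e^+\phi_e^++\xi_e^-\phi_e^--16h^2.\tag{7}
$$

*Proof:* Drop the index $e$, and let $R$ denote the left side.

If $d>2$, then $\psi=h$, and $R=h(d-d^{*2}/d)\ge\phi>0$.

If $h\le d\le2$, then $\tilde\omega=\omega$ and $R=(\psi/h)\phi\ge-|\phi|$. When $|d-d^*|<2h$, one has $d^*\le3d$ and $|\phi|\le8h^2$, so (7) holds. When $d-d^*\ge2h$, either the long flag is raised and $R\ge-\phi^+$ suffices, or (1) gives $\psi=h$ and $R=\phi^+$. The case $d^*-d\ge2h$ is symmetric.

If $d<h$, then $\phi=h^2-d^{*2}$. Since $\delta\ge h$, one has $\tilde\omega\le0$ and $R\ge-h^2$. This proves (7) if $d^*<3h$ or if the short flag is raised. Otherwise $\delta\ge2h$, so $\tilde\omega=-1$ and $R\ge d^{*2}-h^2=\phi^-$. ∎

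Summing (7), and controlling the random signs uniformly over $X$, gives the first main result (see Appendix A for the proof).

**Theorem 1.** *There is an absolute constant $C_0$ such that, if $M\ge C_0h^{-8}N$, the following holds with probability at least $1-3e^{-N}$. For all data allowed by (1), every certified $X$ in any dimension satisfies*

$$
\frac1M\sum_eq_e\min\{|d_e(X)-d_e^*|,1\}\le\frac{21h}{\kappa}.\tag{8}
$$

*In particular, (8) holds at every local minimum of $F$ in any dimension $k\ge1+h^{-2}$.*

When all $q_e$ are equal, (8) averages over all pairs, measured or not. Neither $k$ nor $M/N$ has to grow with $N$ or $p$, and no incoherence or condition number appears.

**Remark 1.** (Faulty objects) Suppose the adversary may also corrupt $h^2M$ measurements of its own choice, such as those of a few faulty objects. Each lowers the right side of (7) by at most $2$. The proof then gives (8) with $23$ in place of $21$.

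**Remark 2.** (Lifting alone is not enough) The $\ell_1$ stress $\sum_e|d_e-\delta_e|$, which corresponds to $\lambda\to0$, can have grossly wrong local minima in every dimension $k\ge N/2$. One outlier per object suffices. Place twin objects at $\pm y_i$, report zero for each twin pair, and report all other distances exactly.

Write a configuration as $z_i\pm w_i$, with distinct $z_i$. For small $w$, the four pairs joining twins $i$ to twins $j$ cost at least

$$
2\big|\|y_i+y_j\|-\|y_i-y_j\|\big|-O(\|w_i\|^2+\|w_j\|^2),
$$

while twin pair $i$ costs $2\|w_i\|$. The bound is attained at $w=0$ with mutually orthogonal $z_i$ of lengths $\|y_i\|>0$. This configuration is therefore a local minimum, although it ignores the directions of the $y_i$.

### C. Convergence from every nondegenerate start

Theorem 1 does not prevent an iteration from stalling at a saddle point. However, (2) multiplies $X^{(t)}$ by a positive definite matrix, so a full-dimensional start never loses a direction. If the limiting $\Omega$ had a negative eigenvalue, some direction would grow without bound. Appendix B makes this precise, allowing for points that approach each other.

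**Theorem 2.** *Let $E$ be nonempty and $\delta_e\in[h,1]$ be arbitrary. If the columns of $X^{(0)}$ are affinely independent, then the iterates (2) converge to some $\bar X$ with $\bar X\Omega(\bar X)=0$ and $\Omega(\bar X)\succeq0$. Hence $\bar X$ is certified, and it satisfies (8) on the event of Theorem 1.*

The start may be a regular simplex in $\mathbb R^{N-1}$, or may even be chosen by the adversary.

## IV. EXACT RECOVERY AT THE SAMPLING THRESHOLD

Now fix $p$. Let the $x_n^*$ be independent draws from a law $\mu$ whose support has diameter at most one, and which gives zero mass to every hyperplane. Independently of $X^*$, let each pair be measured with probability $q=a\log N/N$, and let both flags be raised together with probability $\eta\in(0,1/2)$. Write

$$
D:=a\log N,\qquad \xi_e:=\xi_e^+=\xi_e^-,\qquad I_\eta:=(\sqrt{1-\eta}-\sqrt\eta)^2.
$$

Constants may depend on $(p,\mu,\eta,a)$. Lemmas 3–6 assume $aI_\eta>1$ and hold w.h.p., against any adversary who does not see the algorithm's random choices. Call $X\in\mathbb R^{p\times N}$ *$(r,\zeta)$-accurate* if, after some rigid motion, $\|x_n-x_n^*\|\le r$ for all but at most $\zeta N$ objects.

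### A. Reaching a certified configuration quickly

Theorem 2 provides no rate. A rate is obtained by adding a *safeguard* after each update, which either shrinks $X$ slightly or appends one coordinate, as in rank-incrementing methods [20]. The safeguard is specified in Appendix D.

**Lemma 3.** *Fix $h\in(0,1/2]$ and clip the data to $[h,1]$. Started at $0\in\mathbb R^{p\times N}$, safeguarded RMDS stops at a certified configuration after a number of rounds bounded independently of $N$. The final dimension is likewise bounded, and the total cost is $O(|E|\log N)$.*

To return to $\mathbb R^p$, draw $\lceil\log N\rceil$ objects at random, and select the one with the fewest points farther than $2$ from it. Move those far points onto the selected one. Then center the configuration and keep its $p$ principal components. The effect of this projection is also established in Appendix D.

**Lemma 4.** *If $\sigma\le h$, the projection of a certified configuration is, after a rigid motion, within mean squared error $C\sqrt h$ of $X^*$. Here $C$ does not depend on $h$.*

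### B. Alternating soft and hard outlier rejection

From now on $k=p$, and the unclipped data are used. The threshold $h$ decreases geometrically with warm starts, in the spirit of [1, Remark 4] and of subgradient methods for sharp costs [21]. A bounded number of RMDS updates shrinks the error of most objects (see Appendix E).

**Lemma 5.** *There is $C_1$ such that, for each integer $T\ge4$, the following holds for some $r_0>0$. Let $X^{(0)}$ be $(r,1/T)$-accurate, with $0<r\le r_0$ and $\sqrt T\sigma\le r$. Run (2) with $h=r/\sqrt T$. Then the average of $X^{(0)},\dots,X^{(T-1)}$ is $(rT^{-1/4},C_1T^{-1/4})$-accurate.*

The exceptional set has grown, and hard rejection is used to shrink it. A *vote with tolerance $s$* simultaneously replaces each $x_n$ by a point $y\in\mathbb R^p$ maximizing

$$
\#\big\{m:\ (n,m)\in E,\ \big|\|y-x_m\|-\delta_{n,m}\big|\le2s\big\}.
$$

This is a continuous analogue of the clean-up step used in community detection [22]. A maximizer is found in $D_{\max}^{O(p)}$ operations per object, by sampling every cell of an arrangement of spheres [23]. The next lemma is proved in Appendix F.

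**Lemma 6.** *There are $\zeta_0>0$ and $C_2\ge1$ such that, if $X$ is $(s,\zeta)$-accurate with $s\ge\sigma$, $s>0$, and $\zeta\le\zeta_0$, then a vote with tolerance $s$ makes it $(C_2s,C_2\zeta/D)$-accurate.*

Choose $T$ so that $C_2T^{-1/4}\le1/2$ and $\max\{1/T,C_1T^{-1/4}\}\le\zeta_0$. Take $r_0$ from Lemma 5. Then choose $h_0\le1/2$ so that the bound of Lemma 4 is at most $r_0^2/T$.

**Algorithm 1** Lifted RMDS with hard rejection

**Require:** an accuracy $\varepsilon>0$ with $\sigma\le\varepsilon\le\min\{h_0,r_0/\sqrt T\}$.

1. Run safeguarded RMDS with $h=h_0$ on the clipped data.
2. Project to $\mathbb R^p$, restore the unclipped data, and set $r=r_0$.
3. While $r\ge\sqrt T\varepsilon$: average $T$ iterates of (2) with $h=r/\sqrt T$, vote with tolerance $rT^{-1/4}$, and halve $r$.
4. Vote $J:=\lceil2\log N/\log\log N\rceil$ times, with tolerances $r,C_2r,C_2^2r,\dots$

### C. The sharp threshold

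By Lemmas 3 and 4 and Markov's inequality, Step 2 yields an $(r_0,1/T)$-accurate configuration. By Lemmas 5 and 6, each pass through Step 3 turns $(r,1/T)$-accuracy into $(r/2,C_2\zeta_0/D)$-accuracy. Since $C_2\zeta_0/D\le1/T$ for large $N$, the argument repeats.

Step 3 thus ends with an $(r,1/T)$-accurate configuration for which $\sigma\le r<\sqrt T\varepsilon$. Step 4 leaves at most $N(C_2/D)^J<1$ exceptional objects, and multiplies the error by $C_2^J=N^{o(1)}$. This proves part (i) below. Part (ii) is proved in Appendix G.

**Theorem 3.** *(i) If $aI_\eta>1$, then w.h.p. the output of Algorithm 1 satisfies, after a rigid motion,*

$$
\max_n\|\hat x_n-x_n^*\|\le N^{o(1)}\varepsilon
$$

*for every admissible $\varepsilon$. The algorithm uses $N(\log N)^{O(p)}\log(1/\varepsilon)$ real-number operations. In particular, if $\sigma=0$, it recovers $X^*$ exactly as $\varepsilon\to0$.*

*(ii) If $aI_\eta<1$, there is an adversary against which no estimator recovers $X^*$ up to rigid motion with probability above $1/2+o(1)$, even when $\sigma=0$.*

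**Remark 3.** (Relation to binary labels) The same threshold governs the recovery of one bit per object from noisy pairwise parities [24]. Recovering a point of $\mathbb R^p$ per object, against adversarial outlier values, therefore costs asymptotically no more measurements. Denser data, including complete data, are covered by random subsampling.

## V. CONCLUSIONS

With extra dimensions and a fixed Huber threshold, every local minimum of the RMDS cost is accurate, up to the largest outlier rate that any method can tolerate. In full dimension, the original iteration reaches such accuracy from every nondegenerate start. Adding a safeguard and hard rejection gives exact recovery at the information-theoretic threshold, in nearly linear time.

The constants are conservative, and those of Algorithm 1 depend on $\mu$. No numerical tests are reported. A rate for Theorem 2, the best exponent in place of $h^{-8}$, and an analogue of Theorem 3 for short-range measurement graphs are not obtained here.

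## APPENDIX A
## PROOF OF THEOREM 1

For either choice of sign, let

$$
Z^\pm:=\sup_X\Big|\sum_e(\xi_e^\pm-\mathbb E\xi_e^\pm)\phi_e^\pm(X)\Big|,
$$

where $X$ ranges over all configurations in all dimensions. Put $t_e:=\exp(-d_e^2(X))$. The function $\phi_e$ varies only for $d_e\in[h,2]$, where its derivative with respect to $d_e^2$ is $h(1+d_e^{*2}/d_e^2)/(2d_e)\le h^{-2}$. Thus $\phi_e^\pm=g_e(t_e)$, where $|g_e|\le1$ and $g_e$ is Lipschitz on $\mathbb R$ with constant $\Lambda:=\exp(4)h^{-2}$.

Let $\chi_e$ be independent uniform signs. Symmetrization and the contraction inequality [25, Lemma 6.3, Thm. 4.12], the latter applied to $g_e-g_e(0)$ conditionally on $E$, give

$$
\mathbb EZ^\pm\le2\,\mathbb E\sup_X\Big|\sum_{e\in E}\chi_eg_e(t_e)\Big|\le2\sqrt M+4\Lambda\,\mathbb E\sup_X\Big|\sum_{e\in E}\chi_et_e\Big|.
$$

The Gaussian kernel is positive semidefinite, so the $t_{n,m}$ are inner products of unit vectors. Grothendieck's inequality, used here as in [26], bounds the last supremum by

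$$
2\max_{s,s'\in\{\pm1\}^N}\sum_{(n,m)\in E}\chi_{n,m}s_ns'_m.
$$

Given $E$, this involves $4^N$ sub-Gaussian variables with variance proxy $|E|$, so its mean is at most $C\sqrt{N|E|}$. Hence $\mathbb EZ^\pm\le Ch^{-2}\sqrt{NM}$.

The summands defining $Z^\pm$ are independent, centered, and bounded by $2$, and their total variance is at most $M$. For such suprema, Talagrand's inequality [27] states that $Z^\pm\le2\mathbb EZ^\pm+C(\sqrt{Mu}+u)$ with probability at least $1-\exp(-u)$. Take $u=N$ and $C_0$ large. Together with a Chernoff bound for $|E|$, this shows that

$$
Z^+\le h^2M/2,\qquad Z^-\le h^2M/2,\qquad |E|\le1.1M
$$

with probability at least $1-3e^{-N}$. This event does not involve the values $\delta_e$.

On it, let $X$ be certified. Use (5) with $Y=X^*$, and sum (7), to obtain

$$
\kappa\sum_eq_e|\phi_e|\le17h^2|E|+Z^++Z^-\le20h^2M.
$$

Finally, $|\phi_e|\ge h|\bar d_e-d_e^*|\ge h(\min\{|d_e(X)-d_e^*|,1\}-h)$, which gives (8). The statement on local minima follows from Lemma 1. ∎

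## APPENDIX B
## PROOF OF THEOREM 2

Write $P_t:=I-\theta^{-1}\Omega(X^{(t)})$. Since $\delta_e\ge h$, one has $\omega_e\le1/2$, and so $P_t\succeq I/2$. Also $P_t$ is symmetric and fixes the all-ones vector $\mathbf 1$. Affine independence means that $X^{(0)}$ is injective on $\mathbf 1^\perp$. Hence every $X^{(t)}$ is injective on $\mathbf 1^\perp$, and all its distances are positive.

The centroid of each connected component is preserved by (2), and $F$ does not increase. The iterates are therefore bounded.

*Step 1: The iterates converge.* This step follows the standard argument of [28]. Let $H(X,V)$ be the sum over $E$ of the expressions minimized in (3), with $z=Xb_e$ and $v=v_e$. It is continuous and semialgebraic. Let $V^{(t)}$ minimize $H(X^{(t)},\cdot)$. At $(X^{(t)},V^{(t)})$, the value of $H$ is $F_t:=F(X^{(t)})$, and $(X^{(t)}\Omega(X^{(t)}),0)$ is a subgradient. Its norm is $\theta s_t$, where $s_t:=\|X^{(t+1)}-X^{(t)}\|_F$.

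Let $F_t\downarrow F_\infty$. If some $F_t=F_\infty$, then (4) makes the sequence eventually constant. Otherwise, note that $H=F_\infty$ on the compact set of limit points. The uniform Kurdyka–Łojasiewicz inequality [28, Lemma 6] supplies a concave increasing $\varphi\ge0$ with $\varphi'(F_t-F_\infty)\,\theta s_t\ge1$ for all large $t$. By concavity and (4),

$$
\varphi(F_t-F_\infty)-\varphi(F_{t+1}-F_\infty)\ge s_t/2.
$$

So $\sum_ts_t<\infty$, and $X^{(t)}$ converges to some $\bar X$.

*Step 2: The inverses $Q_t:=P_t^{-1}$ converge.* Let $E_0:=\{e\in E:d_e(\bar X)=0\}$. Then

$$
P_t=B_t+\sum_{e\in E_0}w_{e,t}\,b_eb_e^\top,\qquad B_t\to B\succeq I/2,\qquad w_{e,t}\to+\infty.
$$

Let $\mathcal W$ be the orthogonal complement of $\{b_e:e\in E_0\}$. For fixed $y$, both $z_t:=Q_ty$ and $z_t^\top P_tz_t=y^\top z_t$ are bounded. Every limit point $z$ of $z_t$ therefore lies in $\mathcal W$, and satisfies $Bz-y\perp\mathcal W$. These conditions determine $z$. Thus $Q_t\to Q\succeq0$, and the range of $Q$ lies in $\mathcal W$.

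*Step 3: $Q\succeq I$.* Suppose the least eigenvalue $\alpha$ of $Q$ is below one. Let $\Pi$ project onto its eigenspace, which lies in $\mathbf 1^\perp$ because $Q\mathbf 1=\mathbf 1$. Let $\gamma>0$ be the gap to the next eigenvalue. Choose $\nu>0$ with $2\sqrt2\nu<\gamma$ and $\alpha':=\alpha+\sqrt2\nu<1$. Choose $t_0$ so that $\|Q_j-Q\|\le\nu$ for $j\ge t_0$. For such $j$ and any $z$,

$$
\|\Pi Q_jz\|\le\alpha\|\Pi z\|+\nu\|z\|,\qquad
\|(I-\Pi)Q_jz\|\ge(\alpha+\gamma)\|(I-\Pi)z\|-\nu\|z\|.
$$

Consider the cone $\mathcal C:=\{z:\|(I-\Pi)z\|\le\|\Pi z\|\}$. By these inequalities, $z\notin\mathcal C$ implies $Q_jz\notin\mathcal C$, while $z\in\mathcal C$ implies $\|\Pi Q_jz\|\le\alpha'\|\Pi z\|$.

Given $t>t_0$, take a unit vector $z_t$ in the range of $\Pi$, and set $z_j:=P_jz_{j+1}$ for $j=t-1,\dots,t_0$. Since $z_{j+1}=Q_jz_j$, all $z_j$ lie in $\mathcal C\cap\mathbf 1^\perp$, and $\|z_{t_0}\|\ge(\alpha')^{-(t-t_0)}$. But $X^{(t_0)}z_{t_0}=X^{(t)}z_t$ stays bounded as $t\to\infty$. This contradicts the injectivity of $X^{(t_0)}$ on $\mathbf 1^\perp$.

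Hence $Q\succeq I$. In particular $\mathcal W=\mathbb R^N$, so $E_0$ is empty and $\Omega$ is continuous at $\bar X$. Then $I-\theta^{-1}\Omega(\bar X)=Q^{-1}\preceq I$, which gives $\Omega(\bar X)\succeq0$. Passing to the limit in (2) gives $\bar X\Omega(\bar X)=0$. ∎

## APPENDIX C
## EVENTS USED IN SECTION IV

Assume $aI_\eta>1$, so that $D\ge\log N$. Let $A$ be the adjacency matrix of $E$. For $U\in\mathbb R^{p\times N}$, define the linearized change of distance

$$
\ell_e(U):=(X^*b_e)^\top Ub_e/d_e^*.
$$

For each fixed $T$, the following events hold w.h.p.

**(E1)** $D_{\max}\le8D$, $DN/3\le|E|\le DN$, and $\|A-q\mathbf 1\mathbf 1^\top\|\le C\sqrt D$. Also, the empirical covariance $\Sigma$ of $X^*$ satisfies $\Sigma\succeq cI$.

The spectral bound is [29, Thm. 5.2]. The rest follows from Chernoff bounds and the law of large numbers.

**(E2)** For some $\beta>0$, every object $n$ has $\sum_m\xi_{n,m}\ge4\beta D$.

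With $u:=\frac12\log\frac{1-\eta}\eta$, one has $\mathbb E\exp(-u\xi_e)=1-qI_\eta$. A given object thus fails with probability at most $N^{-aI_\eta+4u\beta a+o(1)}$, which is $o(1/N)$ for small $\beta$.

**(E3)** For some $w_0\in(0,1)$, no object has more than $\beta D$ neighbors within distance $w_0$ of a single hyperplane.

On the support of $\mu$, each such slab lies in one of a fixed finite family of slabs of half-width $3w_0$. By compactness, the largest mass $m_0$ of such a slab tends to zero with $w_0$. Given a graph with $D_{\max}\le8D$, an object and a slab fail with probability at most $2^{8D}m_0^{\beta D}$. This is at most $N^{-2}$ for small $w_0$.

**(E4)** For some $s_0=s_0(T)>0$, at most $DN/T$ measured pairs have $d_e^*<s_0$.

Since $\mu$ has no atoms, choose $s_0$ with $\Pr(d_e^*<s_0)\le1/T$. Apply the law of large numbers to the pairs, and then a Chernoff bound to the measured ones.

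**(E5)** For all $U$,

$$
\sum_e\xi_e|\ell_e(U)|\ge\kappa q\sum_e|\ell_e(U)|-\frac{DN}T\max_n\|u_n\|.
$$

By homogeneity, take $\max_n\|u_n\|=1$. Rounding each $u_n$ to a net of mesh $1/(8T)$ changes $\sum_e(\xi_e-\kappa q)|\ell_e|$ by at most $DN/(2T)$. There are at most $(CT)^{pN}$ rounded matrices. By Bernstein's inequality, each deviates by more than $DN/(2T)$ with probability at most $\exp(-cDN/T^2)$. The union bound succeeds because $D\to\infty$.

## APPENDIX D
## PROOFS OF LEMMAS 3 AND 4

*Proof of Lemma 3:* Two elementary moves are analyzed first.

*Shrinking.* For $\tau\in[0,1/2]$, only pairs with $d_e\le4$ contribute to the second derivative of $F((1-\tau)X)$. Therefore

$$
F((1-\tau)X)\le F(X)-\tau\sum_{e\in E}\psi_ed_e+8\tau^2|E|.
$$

If $\sum_e\psi_ed_e\ge h^2|E|/3$, then $\tau=h^2/48$ lowers $F$ by at least $h^4|E|/288$.

*Appending a row.* As a function of $d_e^2$, the $e$-th term of $F$ has derivative $\omega_e/2\le\tilde\omega_e/2$. Moreover, $\tilde\omega_e=-1$ for $d_e\le h/2$, and $\tilde\omega_e$ is $6h^{-2}$-Lipschitz in $d_e^2$. Let $\tilde\Omega:=\sum_{e\in E}\tilde\omega_eb_eb_e^\top$. Appending a row $\tau z^\top$, with $|z_n|\le1$, changes $F$ by at most

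$$
\tfrac12\tau^2z^\top\tilde\Omega z+24h^{-2}\tau^4|E|.
$$

Put $K:=100h^{-2}$ and $\gamma:=h^2/(8K^2)$. If $z^\top\tilde\Omega z\le-\gamma|E|$, then $\tau^2=\gamma h^2/96$ lowers $F$ by at least $c_h|E|$, where $c_h:=\gamma^2h^2/384$.

Two candidates for $z$ are used. Let $\nu_n:=\max\{-\tilde\Omega_{nn},0\}$ and $\Omega':=\tilde\Omega+\operatorname{diag}(\nu)$.

The first candidate has entries $\pm1$ where $\nu_n>0$, and zeros elsewhere. Its signs are chosen one at a time, so that each total cross term with the earlier entries is nonpositive. Then $z^\top\tilde\Omega z\le-\sum_n\nu_n$, which suffices if $\sum_n\nu_n\ge h^2|E|/3$.

The second candidate suffices if $\lambda_{\min}(\Omega')\le-h^2|E|/(3N)$. Since $\|\Omega'\|\le16D$, running $O(\log N)$ power iterations on $16DI-\Omega'$ from a random start gives w.h.p. a unit vector $w$ with $w^\top\Omega'w\le-h^2|E|/(4N)$ [30]. Set to zero the entries of $w$ exceeding $K/\sqrt N$ in magnitude, of which there are at most $N/K^2$, and call the result $w'$.

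The diagonal of $\Omega'$ is nonnegative, and its other entries are bounded in magnitude by those of $A$. By (E1), the quadratic form therefore increases by at most

$$
2|w-w'|^\top A|w|\le2D/K+C\sqrt D\le h^2|E|/(8N)
$$

for large $N$. Hence $z:=\sqrt Nw'/K$ satisfies $|z_n|\le1$ and $z^\top\tilde\Omega z\le z^\top\Omega'z\le-\gamma|E|$.

The safeguard applies the best of the three moves if it lowers $F$ by at least $c_h|E|$, and stops otherwise. Since $F(0)\le h|E|$ and (2) never increases $F$, it stops within $h/c_h+1$ rounds. Each round adds at most one dimension and costs $O(|E|\log N)$.

At termination, all three conditions above fail. Translate $Y$ in (5) so that $\|y_n\|\le1$. The left side of (5) then equals

$$
\sum_{e\in E}\psi_ed_e-\operatorname{Tr}(Y\Omega'Y^\top)+\sum_n\nu_n\|y_n\|^2\le h^2|E|.\qquad∎
$$

*Proof of Lemma 4:* Condition on $X^*$. Theorem 1 applies because $M/N\to\infty$; put $\epsilon:=21h/\kappa$. A pair with $d_e>2$ contributes one to the average in (8). So at least half of the objects have at most $2\epsilon N$ far points, and w.h.p. the selected object is among them.

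After the move the diameter is at most $4$, and (8) bounds the mean of $(d_e^2-d_e^{*2})^2$ by $C\epsilon$. Double centering does not increase the Frobenius norm. The centered Gram matrices therefore satisfy $\|G-G^*\|_F\le CN\sqrt\epsilon$.

Let $Z$ be the output, and take $X^*$ centered. Then $G_p:=Z^\top Z$ is a best rank-$p$ approximation of $G$, so $\|G_p-G^*\|_F\le2\|G-G^*\|_F$. Also $\|ZX^{*\top}\|_*=\|G_p^{1/2}G^{*1/2}\|_*\ge\operatorname{Tr}(G_p^{1/2}G^{*1/2})$. Minimizing over orthogonal $R$ yields

$$
\min_R\|RZ-X^*\|_F^2\le\|G_p^{1/2}-G^{*1/2}\|_F^2\le\|G_p-G^*\|_*\le\sqrt{2p}\,\|G_p-G^*\|_F,
$$

where the middle step is the Powers–Størmer inequality [31]. The right side is at most $CN\sqrt h$. ∎

## APPENDIX E
## PROOF OF LEMMA 5

Here $C$ does not depend on $T$. Since (2) commutes with rigid motions, assume that $X^*$ is centered and that $X^{(0)}$ is aligned with it. Let $S$ be the set of objects with initial error at most $r$. Put $u_n^{(t)}:=x_n^{(t)}-x_n^*$ for $n\in S$, and $u_n^{(t)}:=0$ otherwise. Each update moves a point by at most $h$, so $\|u_n^{(t)}\|\le2\sqrt Tr=2Th$ for $t\le T$.

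Let $\hat\ell_e$ be the component of $U^{(t)}b_e$ along $X^{(t)}b_e$, taken as zero if the latter vanishes. Expanding (2) gives

$$
\|U^{(t+1)}\|_F^2\le\|U^{(t)}\|_F^2-\frac2\theta\sum_{e\in E}\psi_e\hat\ell_e+Nh^2.
$$

Summing over $t$, with $\|U^{(0)}\|_F^2\le Nr^2=NTh^2$, yields

$$
\frac1T\sum_{t<T}\sum_{e\in E}\psi_e\hat\ell_e\le\theta Nh^2\le16DNh^2.\tag{9}
$$

Call a measured pair *regular* if both ends lie in $S$ and $d_e^*\ge s_0$. Write $\ell_e=\ell_e(U^{(t)})$. For a regular pair, both $|\hat\ell_e-\ell_e|$ and $|d_e(X^{(t)})-d_e^*-\ell_e|$ are at most $2\|U^{(t)}b_e\|^2/s_0$. This is at most $h$ if $r_0\le s_0/(32T^{3/2})$.

If a regular pair is unflagged and $|\ell_e|\ge3h$, then $\psi_e=h\operatorname{sgn}\ell_e$, because $\sigma\le h$. In all other cases, use $|\psi_e|\le h$. Every regular pair thus satisfies

$$
\psi_e\hat\ell_e\ge h\,\xi_e|\ell_e|-7h^2.
$$

By (E1) and (E4), at most $9DN/T$ measured pairs are irregular. They satisfy the same inequality with $8Th^2$ in place of $7h^2$. Summing and applying (E5) gives

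$$
\sum_{e\in E}\psi_e\hat\ell_e\ge h\kappa q\sum_e|\ell_e(U^{(t)})|-CDNh^2.
$$

By (9) and convexity, the time average $\bar U$ satisfies

$$
\sum_e|\ell_e(\bar U)|\le ChN^2,\tag{10}
$$

where the sum runs over all pairs.

It remains to pass from distances to positions. Let $x\mapsto\Gamma x+b$, with $\Gamma$ skew-symmetric, be the least-squares fit to $x_n^*\mapsto\bar u_n$, and let $w_n$ be the residuals. The normal equations say that $\sum_nw_n=0$, and that $B:=N^{-1}\sum_nx_n^*w_n^\top$ is symmetric.

Put $c_{n,m}:=(w_n-w_m)^\top(x_n^*-x_m^*)$. Skew-symmetry of $\Gamma$ gives $|c_{n,m}|\le|\ell_{n,m}(\bar U)|$. Direct expansion shows that

$$
y_n:=\frac1N\sum_mc_{n,m}x_m^*=v-\Sigma w_n-Bx_n^*\tag{11}
$$

for a vector $v$ independent of $n$. By (10), $\sum_n\|y_n\|\le ChN$.

Averaging (11) over $n$ gives $\|v\|\le Ch$. Multiplying it by $x_n^{*\top}$ and averaging gives $\|\Sigma B+B\Sigma\|_F\le Ch$, and hence $\|B\|_F\le Ch$ since $\Sigma\succeq cI$. Substituting both into (11) yields $\sum_n\|w_n\|\le ChN$.

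Finally, $\|\Gamma\|\le C\max_n\|\bar u_n\|\le C\sqrt Tr$. For small $r_0$, the rigid motion $g(x):=\exp(\Gamma)x+b$ differs from $x+\Gamma x+b$ by at most $CTr^2\le h$ on the unit ball. The averaged configuration therefore satisfies $\sum_{n\in S}\|\bar x_n-g(x_n^*)\|\le ChN$. By Markov's inequality, at most $CT^{-1/4}N$ objects of $S$ have error above $rT^{-1/4}$. At most $N/T$ objects lie outside $S$. ∎

## APPENDIX F
## PROOF OF LEMMA 6

Align $X$ with $X^*$, and let $\mathcal B$ be the set of exceptional objects. Consider an object $n$ with at most $\beta D$ neighbors in $\mathcal B$. Let it have $N_+$ unflagged and $N_-$ flagged measurements. The point $x_n^*$ receives at least $N_+-\beta D$ votes.

Now let $\|y-x_n^*\|>12s/w_0$. An unflagged neighbor $m\notin\mathcal B$ that votes for $y$ satisfies

$$
\big|\|y-x_m^*\|-\|x_n^*-x_m^*\|\big|\le4s.
$$

If $s>1$, this is impossible. If $s\le1$, the two squared distances differ by at most $24s$. Then $x_m^*$ lies within distance $w_0$ of the hyperplane bisecting $y$ and $x_n^*$. By (E3), $y$ receives at most $N_-+2\beta D$ votes, which by (E2) is less than $N_+-\beta D$. The new position of $n$ is therefore within $12s/w_0$ of $x_n^*$.

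Let $\mathcal B'$ be the set of objects with more than $\beta D$ neighbors in $\mathcal B$, and take $\zeta_0:=\beta/2$. On $\mathcal B'$, the entries of $(A-q\mathbf 1\mathbf 1^\top)\mathbf 1_{\mathcal B}$ exceed $\beta D/2$. By (E1), $|\mathcal B'|(\beta D/2)^2\le CD|\mathcal B|$. Hence $|\mathcal B'|\le C|\mathcal B|/D$. ∎

## APPENDIX G
## PROOF OF THEOREM 3(ii)

Let $\mathcal U$ consist of the first $\lfloor N/\log^2N\rfloor$ objects. Call $n\in\mathcal U$ *tied* if it has no neighbor in $\mathcal U$, and has equally many flagged and unflagged measurements.

Since $q|\mathcal U|\to0$, w.h.p. at least half of the objects in $\mathcal U$ have no neighbor in $\mathcal U$. The measurements joining different objects of $\mathcal U$ to its complement are independent of this event and of each other. Put $j:=\lfloor D\sqrt{\eta(1-\eta)}\rfloor$. By Stirling's formula, an object has exactly $j$ such measurements of each kind with probability

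$$
\exp(2j-D+o(\log N))=N^{-aI_\eta+o(1)}.
$$

Since $aI_\eta<1$, a tied object exists w.h.p.

The adversary takes the first tied object $n$, and draws an independent $x'\sim\mu$. It reports distances from $x'$ on the flagged pairs at $n$, and true distances everywhere else.

Consider the involution that exchanges $x_n^*$ with $x'$, and exchanges the flagged and unflagged pairs at $n$. It preserves the joint law, because the two counts are equal. It also preserves the identity of the first tied object and all observed data. The two configurations are almost surely not congruent, since they agree on $N-1$ affinely spanning points and differ at $n$. An estimator can be correct for at most one of them, so its success probability is at most $1/2+o(1)$. ∎
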